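# TWO-LAYER CONVOLUTIONAL AUTOENCODERS TRAINED ON WHITENED, SIGN-SYMMETRIC DATA PROVABLY DETECT UNSEEN COMBINATIONS OF NORMAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reconstruction-based anomaly detection (RBAD) flags the inputs that an autoencoder trained on normal data reconstructs poorly. The existing feature-learning explanation is that anomalous patches activate the learned kernels weakly. This suggests that RBAD should miss semantic anomalies, in which every patch is normal and only the combination is wrong.

We determine which of these anomalies are detected by a tied two-layer convolutional ReLU autoencoder whose kernels keep their $r$ largest responses ($r=1$ is max pooling). Normal images consist of distinct orthogonal features with an arbitrary joint law. Their patches are noise-free, whitened, and carry independent random signs. We prove that after gradient descent from a small Gaussian initialization, the error on a combination of features exceeds an explicit threshold *if and only if* some $r+1$ of them never occur together in normal data. For fixed $r$, the width, the number of iterations, and the inverse gap are polynomial in the dimension and the sample size, while the initialization scale is exponentially small. We also prove that no network of this architecture that fits the normal data detects more combinations, whatever its width. Detection occurs because kernels come to be shared by features that do not co-occur, and these features collide in the pooling layer when an anomaly brings them together.

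## 1 INTRODUCTION

An autoencoder used for RBAD is only asked to reproduce normal data. Nothing in its loss rewards failure on other inputs, and it sometimes reconstructs anomalies very well (Bouman & Heskes, 2025). A theory of RBAD must therefore explain which solution training selects.

Chen & Liu (2026) approached this problem through the training dynamics of a convolutional autoencoder with max pooling. In their account, kernels are absorbed by *cone sets* and align with single features. A random patch then activates them weakly. A patch carrying a familiar feature activates them strongly, and so their Remark 3.4 concludes that semantic anomalies are hard to detect.

Many important anomalies are of this second kind: valid parts appear in an invalid combination (Bergmann et al., 2022). Recent methods target them with synthetic negative examples (Ascarate et al., 2026). We ask what reconstruction training achieves without such help.

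- ($Q_1$) *Does the autoencoder learn which features belong together?*
- ($Q_2$) *What determines its reconstruction error on an arbitrary input?*
- ($Q_3$) *Which semantic anomalies does it detect, and could other weights detect more?*

**Setup.** We use the $P$-patch images, orthogonal features, and tied decoder of Chen & Liu (2026). The joint law of the features is arbitrary, and each kernel may keep $r$ responses. Our model differs from theirs in the following ways. The activation is the ordinary ReLU, and the step size is constant. Training patches are noise-free, whitened, and symmetric under sign flips. Whitening and symmetry can be arranged by preprocessing and augmentation.

**Theoretical Analysis.** While the weights are small, pooling makes the coordinates of a kernel compete whenever their features share an image. Features that never meet do not compete, so they can survive together in one kernel. For $r=1$, each kernel selects an independent set of the co-occurrence graph of the features. Later training only rescales the surviving coordinates, up to a small error.

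Without its pooling layer, the trained network is close to the identity on *every* patch. Its error comes from the activations that pooling discards. Normal images lose almost none, whereas an unseen combination forces a loss.

**Contribution Statement.** Under the setup above, we prove the following.

1. Gradient descent from an exponentially small random initialization reaches, at polynomial width, an explicitly described network with arbitrarily small normal error (Theorem 1). We bound its error on every input from both sides (Theorem 2).
2. This network separates the images containing an unseen set of $r+1$ features from all other combinations of distinct features (Theorem 3). The gap is inverse polynomial for fixed $r$. It is constant in a balanced multi-class model whose images contain a constant fraction of their class's features (Proposition 4.1).
3. Every network of this architecture with sufficiently small normal error reconstructs all the remaining combinations, at any width (Theorem 4). Some networks with zero normal error reconstruct every combination. Gradient descent thus selects a solution that detects as many as possible.

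Section 2 gives the model, Section 3 the results, and Section 4 an example. Related works and limitations are in Appendices A and B. Appendices C–F contain the proofs.

## 2 PROBLEM SETUP

Let $1\le r<P\le d$ be integers and $[d]=\{1,\dots,d\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\sigma(t)=\max\{t,0\}$.

**P-Patch Data.** An image is an array $z=(x_1,\dots,x_P)$ of patches in $\mathbb R^d$, with $\|z\|^2=\sum_i\|x_i\|^2$.

**Features.** The features $v_1,\dots,v_d$ form an orthonormal basis that is unknown to the algorithm. All coordinates below refer to this basis.

### 2.1 Data Distribution

**Assumption 2.1 (Normal data).** A tuple $(k_1,\dots,k_P)$ of distinct indices is drawn from an arbitrary law. Let $S=\{k_1,\dots,k_P\}$, and assume $\beta_k:=\mathbf P[k\in S]>0$ for all $k$. The normal image has patches
$$x_i=\xi_i\,a_{k_i}v_{k_i},\qquad a_k=\beta_k^{-1/2},$$
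where the $\xi_i$ are uniform signs, independent of each other and of the tuple.

The factors $a_k$ result from multiplying the raw patches $v_{k_i}$ by $\Sigma^{-1/2}$, where $\Sigma=\mathbf E\sum_iv_{k_i}v_{k_i}^\top$. This whitening gives
$$\mathbf E\sum_ix_ix_i^\top=I.\tag{1}$$
If the $\beta_k$ are equal, it is only a rescaling. The law of the tuple may be a population law or the empirical law of a training set.

**Definition 2.1 (Seen sets).** A set $A\subseteq[d]$ of size $r+1$ is *seen* if $\mathbf P[A\subseteq S]>0$, and *unseen* otherwise. A *feature image* is any image $(\xi_ia_{k_i}v_{k_i})_{i\in[P]}$ with distinct indices and arbitrary signs. It is *consistent* if every set of $r+1$ of its indices is seen, and *inconsistent* otherwise.

Normal images are consistent. Define
$$p=\min_{A\text{ seen}}\mathbf P[A\subseteq S],\qquad \beta_*=\min_k\beta_k\ge p.$$
A training set of $N$ images has $p\ge1/N$. Every feature image satisfies $\|z\|^2\le P/\beta_*$.

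### 2.2 Network Structure

The kernels $w_1,\dots,w_C$ are the rows of $W\in\mathbb R^{C\times d}$. The responses of a kernel $w$ to an image are $y(w,z)=(\langle w,x_i\rangle)_{i\in[P]}$.

The pooling map $H$ keeps the $r$ largest positive entries of $y$, or all positive entries if there are fewer, and sets the rest to zero. Ties are broken by position. Let $\delta_{ij}\in\{0,1\}$ indicate that kernel $j$ keeps patch $i$, and let $D_i=\mathrm{diag}(\delta_{i1},\dots,\delta_{iC})$. The code and the reconstruction of patch $i$ are
$$h_i=D_iWx_i,\qquad \phi_i=W^\top h_i=\sum_j\delta_{ij}\,\sigma(\langle w_j,x_i\rangle)\,w_j.$$

### 2.3 Training Paradigm

Let $\ell(z;W)=\sum_i\|\phi_i-x_i\|^2$, and let $R(W)=\mathbf E\,\ell(z;W)$ be the normal error under Assumption 2.1. We run
$$W^{t+1}=W^t-\tfrac\eta2\nabla R(W^t),\qquad w_j^0\sim\mathcal N(0,\sigma_0^2\Sigma/C)\ \text{ i.i.d.}$$
As filters on the raw patches, the initial kernels are isotropic Gaussians. The gradient is the one given by backpropagation, with the $\delta_{ij}$ held fixed.

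On a finite training set, the average over signs takes polynomial time. Each gradient term is a sign-independent quantity times $\delta_{ij}$ or $\delta_{ij}\delta_{ij'}$. These indicators can be averaged by a dynamic program with two counters.

## 3 THEORETICAL ANALYSIS

Lemma 3.1 describes a random limiting kernel, and Theorem 1 shows that training produces independent copies of it. Theorem 2 converts this into error bounds, from which Theorem 3 follows. Theorem 4 does not involve training.

### 3.1 Training Phase

For a kernel $w$ with $w_k\ne0$, let $c_k(w)$ be the probability that pooling discards the patch of feature $k$, given that $k\in S$ and that its response is positive. Put $c_k(w)=0$ if $w_k=0$.

**Proposition 3.1.** *For a family $f=(f_i)$ of vectors depending on $z$, let*
$$J^*f=\mathbf E\sum_i\big(h_if_i^\top+D_iWf_ix_i^\top\big).$$
*Then $\frac12\nabla R=J^*(\phi-z)$. If $f_i=b_{k_i}x_i$ for constants $b_k$, then $(J^*f)_{jk}=b_k(1-c_k(w_j))w_{jk}$.*

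For small weights, $\phi$ is negligible. Coordinate $k$ is then multiplied by about $1+\eta(1-c_k)$ at each step. Dividing by $1+\eta$ gives the following process.

**Definition 3.1 (Selection process).** Let $g\sim\mathcal N(0,I)$ and $\eta'=\eta/(1+\eta)$. Set
$$u_k^0=g_k/a_k,\qquad u_k^{t+1}=\big(1-\eta'c_k(u^t)\big)u_k^t.$$
Each coordinate keeps its sign and is nonincreasing in modulus, so there is a limit $u^\infty$. The *selected kernel* $\omega$ is defined by
$$\omega_k=u_k^\infty/\sqrt{\gamma_k},\qquad\gamma_k=\tfrac12\mathbf E(u_k^\infty)^2.$$
A kernel is *admissible* if its support contains no seen set. ▲

**Lemma 3.1.** *Let $0<\eta\le1$ and $\kappa=(4d)^{-(r+1)}$. Then $\beta_k/(2d)\le\gamma_k\le\beta_k/2$, and:*

*(a) $\omega$ is almost surely admissible.*

*(b) $\mathbf E\,\omega\omega^\top=2I$, and $\mathbf E\,\sigma(\langle\omega,x\rangle)\omega=x$ for all $x$.*

*(c) For every unseen set $A$ and all signs $(\xi_k)_{k\in A}$, with probability at least $2\kappa$ we have $\xi_k\omega_k\ge1/\sqrt2$ for all $k\in A$.*

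**Theorem 1.** *There is an absolute constant $c$ with the following property. Under Assumption 2.1, let $\varepsilon\in(0,1)$ and suppose*
$$0<\eta\le d^{-2},\qquad C\ge\Big(\frac{cd}{p\varepsilon}\Big)^{c},\qquad\log\frac1{\sigma_0}\ge\frac{c\,2^rd^2\log C}{\eta p}.\tag{2}$$
*Let $\omega_j$ be the kernel selected from $u_j^0=\sqrt C\,w_j^0/\sigma_0$. There is a deterministic $T\le4\eta^{-1}\log(1/\sigma_0)$ such that, with probability at least $1-\varepsilon$,*
$$\sum_j\big\|w_j^t-\omega_j/\sqrt C\big\|^2\le\varepsilon^2\qquad\text{for all }T\le t\le T+\eta^{-1}\log(1/\varepsilon).$$

We call any of these iterates the *trained network*. The largest permitted $\eta$ and $\sigma_0$ give $T=O(2^rd^6p^{-1}\log C)$.

**Remark 3.1 (Relation to cone sets).** If $r=1$ and every pair is seen, an admissible kernel is a multiple of one feature. This is the alignment described by Chen & Liu (2026). As soon as some pair is unseen, Lemma 3.1(c) shows that a positive fraction of the selected kernels carry both of its features. ▲

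### 3.2 Reconstruction Phase

Define the *collision energy* of an image by
$$K(z)=\mathbf E_\omega\|\sigma(y)-H(y)\|^2,\qquad y=y(\omega,z).$$
It is the mean squared activation that pooling discards. Let $y_i^*$ be the $r$-th largest of the entries of $y$ at positions other than $i$.

**Theorem 2.** *Under the hypotheses of Theorem 1, its event of probability at least $1-\varepsilon$ can be chosen so that the trained network satisfies, for all patches $x$, all images $z\ne0$, and all $i$,*
$$\|W^\top\sigma(Wx)-x\|\le\varepsilon\|x\|,\tag{3}$$
$$\frac{K(z)}{\|z\|}-\varepsilon\|z\|\ \le\ \sqrt{\ell(z;W)}\ \le\ \sqrt{2K(z)}+\varepsilon\|z\|,\tag{4}$$
$$\langle x_i-\phi_i,x_i\rangle\ \ge\ \mathbf E_\omega\big[y_i^2\,\mathbf 1\{0<(1+\varepsilon)y_i\le y_i^*\}\big]-\varepsilon\|z\|^2.\tag{5}$$

By (3), every patch has total squared activation $(1\pm\varepsilon)\|x\|^2$, whether or not it is normal. Weak total activation therefore plays no role in this network. The next theorem is our main result.

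**Theorem 3.** *Let $\Gamma=\kappa^2\beta_*/P$. Assume the hypotheses of Theorem 1 with $\varepsilon\le\kappa\beta_*/(4P)$. With probability at least $1-\varepsilon$, the trained network satisfies, for all feature images $z$,*
$$\ell(z;W)\le\varepsilon^2P/\beta_*\le\Gamma/16\quad\text{if $z$ is consistent},$$
$$\ell(z;W)\ge\Gamma/2\quad\text{if $z$ is inconsistent}.$$
*The decision of the test $\ell>\Gamma/4$ is unchanged by any perturbation of $z$ of norm at most $\sqrt\Gamma/100$.*

The gap $\Gamma$ does not shrink as $\varepsilon\to0$, so it is not caused by underfitting. With $r=1$, the network detects forbidden pairs. With $r=P-1$, it detects every combination outside the support of the normal data.

A consistent image can still be anomalous. No other choice of weights that fits the normal data detects it.

**Theorem 4.** *Under Assumption 2.1, let $W$ be any weight matrix of any width, and suppose $B:=(2P)^{r+2}\sqrt{R(W)}/p\le1$. Then every consistent feature image satisfies*
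$$\ell(z;W)\le36PdB.$$
*If $R(W)=0$, every kernel is admissible and every consistent image is reconstructed exactly.*

**Remark 3.2 (Detection comes from training).** The $2d$ kernels $\pm v_k$ have zero normal error and reconstruct every feature image. Hence neither minimizing the loss nor recovering the features implies detection. ▲

**Remark 3.3 (The exponent of the width must grow with $r$).** When $R(W)=0$, the proof of Theorem 4 and identity (E.10) show that a feature image has zero error exactly when no kernel has more than $r$ positive responses. This depends only on the sign pattern of $W$, of which there are $3^{Cd}$. For $P=r+1$, there are at least $2^{\binom d{r+1}-d}$ possible supports of $S$ that cover all features. For some of them, any network whose error on feature images vanishes exactly on the consistent ones needs $C=\Omega_r(d^r)$. ▲

**Corollary 3.1 (Finite samples).** *Apply Theorem 3 to the empirical law of $N$ independent samples from a population, on the event that every feature occurs in the sample. For fixed $r$, width and iteration count polynomial in $d$, $N$, and $1/\varepsilon$ suffice. When training succeeds, the test flags every feature image containing $r+1$ features that never co-occur in the population. The probability, over the sample, the initialization, and a fresh normal image, that training succeeds and this image is flagged is at most $\binom d{r+1}/(N+1)$.*

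The same network also detects random patches.

**Corollary 3.2 (Non-semantic anomalies).** *Let $r=1$ and $\varepsilon\le\beta_*/(32d)$, and work on the event of Theorem 2. Replace one whitened patch of a normal image by a uniform unit vector $x_a$. With probability at least $1-100/P$ over $x_a$, the error is at least $P\beta_*/(32d)^2$.*

## 4 AN EXAMPLE WITH A CONSTANT GAP

The gap in Theorem 3 covers every distribution. It is much larger for multi-class normal data, a setting in which reconstruction models are known to be prone to copying their input (You et al., 2022).

**Proposition 4.1.** *Let $r=1$. Partition the features into classes of size $n$, and suppose a pair is seen exactly when it lies within one class. Replace patch $i$ of a normal image by $x_i=\pm a_kv_k$, with $k$ from another class. Let $m$ be the number of remaining features $l$ of the image with $\beta_l\le\beta_k$. On the event of Theorem 2,*
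$$\frac{\|x_i-\phi_i\|}{\|x_i\|}\ge\frac{m\,\theta_n}{2n}-\frac{2\varepsilon P}{p},$$
*where $\theta_n\ge1/30$ depends only on $n$, and $\theta_n\to1/2$.*

With equal frequencies, $m=P-1$. If also $P=\Theta(n)$ and $\varepsilon P/p$ is small, the foreign patch loses a constant fraction of its signal, regardless of the number of classes. The same patch is reconstructed almost exactly in a normal image of its own class.

## 5 CONCLUSION

For the model of Section 2 and the training regime (2), the three questions have the following answers.

($A_1$) *The kernels record which features do not belong together. Every unseen set, and no seen set, is carried by a positive fraction of the selected kernels.*

($A_2$) *The reconstruction error is controlled from both sides by the collision energy.*

($A_3$) *The detected combinations are exactly those containing an unseen set of $r+1$ features. No weights that fit the normal data detect more.*

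## A RELATED WORKS

### A.1 Anomaly Detection and RBAD

The closest work is Chen & Liu (2026), from which we take the model and the problem. Their reconstruction theorem bounds the response of an aligned kernel to a random patch. Our theorems bound the reconstruction error itself and cover semantic anomalies. Because the models differ, our results do not contradict theirs.

Bouman & Heskes (2025) exhibit anomalies that autoencoders reconstruct well. Yamaç et al. (2026) attribute such failures to an overly large learned range and add a separation term to the loss. Bauer (2026) treats detectors as projections and identifies logical anomalies as a limitation. Kim & Kim (2026) explain why inliers are fitted before outliers early in training. Yi et al. (2026) study untrained networks on anomalies that add conditional variance. We know of no earlier characterization of the feature combinations that a trained autoencoder rejects.

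### A.2 Feature Learning

Autoencoders that decode from pooling positions go back to Ranzato et al. (2007) and Makhzani & Frey (2015). Keeping several responses is the $k$-max pooling of Kalchbrenner et al. (2014). Chen et al. (2025) prove feature recovery for sparse autoencoders. By Remark 3.2, recovery alone would not give detection here.

Elhage et al. (2022) observed that anticorrelated features share directions when capacity is scarce. Lecomte et al. (2023) showed that random initialization can cause sharing even when capacity is ample. The sharing in Lemma 3.1 is of the second kind. We show that pooling ties it to the co-occurrence structure and turns it into a detector.

Three proof ideas have precedents. Decoupled dynamics at small initialization appear in Maennel et al. (2018) and Boursier et al. (2022). Selecting local maxima of random priorities is the basic step of Luby (1986). The factor of two in (E.2) is the standard hard-thresholding argument (Blumensath & Davies, 2009).

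## B LIMITATIONS

The features are orthogonal, the patches do not overlap, and the training data are noise-free. Only test inputs may be perturbed. Both whitening and sign symmetry are used in the proofs, and Theorem 4 concerns tied ReLU networks without biases.

The initialization scale in (2) is exponentially small. The constant $c$ is very large and has not been optimized. Theorem 1 reaches any prescribed accuracy on a finite window of iterations, but it does not describe the limit $t\to\infty$ at fixed width. We report no experiments.

## C TERMS AND NOTATIONS

- For a family $f=(f_i)$ depending on a normal image, $\|f\|_*^2=\mathbf E\sum_i\|f_i\|^2$. By (1) and duality, for every matrix $V$,
$$\|(Vx_i)_i\|_*=\|V\|,\qquad\Big\|\mathbf E\sum_if_ix_i^\top\Big\|\le\|f\|_*.\tag{C.1}$$
- The *magnitudes* of a kernel are $m_k(w)=a_k|w_k|$, and $|w|_a=\max_km_k(w)$. Note that $\|w\|\le\sqrt d\,|w|_a$.
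- The *conflict* of a kernel is $\chi(w)=\max_{A\text{ seen}}\min_{k\in A}m_k(w)$. It vanishes exactly when $w$ is admissible.
- $\Omega$ is the matrix with rows $\omega_j/\sqrt C$. The selection process of kernel $j$ is $u_j^t$, and its Gaussian vector is $g_j$.
- $\psi_0(y)=\|\sigma(y)-H(y)\|$. This is the distance from $\sigma(y)$ to the $r$-sparse vectors, so it is $1$-Lipschitz.
- For $i\in[P]$, $\psi_i(y)=\min\{\sigma(y_i),\varepsilon^{-1}\sigma(y_i^*-y_i)\}$, which is $(2/\varepsilon)$-Lipschitz. All of $\psi_0,\dots,\psi_P$ are positively homogeneous and at most $\|\sigma(y)\|$.

## D PARAMETERS ANALYSIS

Set
$$L=2150,\qquad M=C^{1/(44L+20)},\qquad\tau=M^{-22L-6}.$$
Then $C\tau^2=M^8$ and $M/C\le\tau$. We choose $c$ last, with $c\ge44L+20$. By (2), $M\ge cd/(p\varepsilon)$, so $M$ exceeds any absolute constant needed below.

Let $\alpha_t=\sigma_0(1+\eta)^t$ and
$$T_1=\Big\lceil\frac{2^{r+1}\log C}{\eta p}\Big\rceil,\qquad T_2=\min\{t:\alpha_t\ge M^{-3}\},\qquad T=T_2+\Big\lceil\frac{20\log M}{\eta}\Big\rceil,\qquad\zeta=e^{-10d^2T_1}.$$
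Condition (2) gives $\log(1/\sigma_0)\ge cd^2T_1/3$. Also $\alpha_{T_1}\le\sigma_0e^{T_1}$ and $M^5\le C\le e^{T_1}$. For large $c$, it follows that
$$M^5\alpha_{T_1}^2\le\zeta/5,\qquad\zeta\le\tau,\qquad T_1<T_2,\qquad T\le4\eta^{-1}\log(1/\sigma_0).\tag{D.1}$$
Since $\alpha_{s+1}^2-\alpha_s^2\ge2\eta\alpha_s^2$,
$$\sum_{s<t}\eta\alpha_s^2\le\alpha_t^2/2.\tag{D.2}$$

## E COMPLETE PROOFS

### E.1 The Gradient

**Proof of Proposition 3.1.** With $D_i$ fixed, the derivative of $\phi_i$ in direction $V$ is $V^\top h_i+W^\top D_iVx_i$. The adjoint of this map is $J^*$, which proves the first claim.

Suppose $w_{jk}\ne0$. Feature $k$ is present, has a positive response, and is kept with probability $\beta_k(1-c_k(w_j))/2$. Since $a_k^2\beta_k=1$,
$$2\Big(\mathbf E\sum_ih_ix_i^\top\Big)_{jk}=(1-c_k(w_j))\,w_{jk}.\tag{E.1}$$
This also holds if $w_{jk}=0$. When $f_i=b_{k_i}x_i$, both terms in $J^*f$ equal $b_{k_i}h_ix_i^\top$, and the second claim follows. □

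We record two estimates. Suppose all rows of $\bar W$ are admissible. On a normal image, each row has at most $r$ nonzero responses $\bar y$, so the code is $\bar h_i=\sigma(\bar Wx_i)$. Since $H(y)$ is a nearest $r$-sparse vector to $\sigma(y)$,
$$\|H(y)-\sigma(\bar y)\|\le2\|\sigma(y)-\sigma(\bar y)\|\le2\|y-\bar y\|.$$
Summing over kernels and using (C.1) gives, for every $W$,
$$\|h-\bar h\|_*\le2\|W-\bar W\|.\tag{E.2}$$
Thus the code is stable around admissible weights, although pooling is discontinuous.

Next, Cauchy–Schwarz and (C.1) bound each of the two terms in row $j$ of $J^*f$ by $\|w_j\|\|f\|_*$. Hence
$$\|(J^*f)_j\|\le2\|w_j\|\,\|f\|_*.\tag{E.3}$$

### E.2 The Selection Process

The following facts come from the definition of pooling and the independence of the signs.

- **(S1)** If $c_k(w)>0$, then $k$ has the smallest magnitude in some seen set containing $k$. In particular, $m_k(w)\le\chi(w)$.
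- **(S2)** If $m_k(w)>0$ is the strictly smallest magnitude in a seen set $A\ni k$, then $c_k(w)\ge2^{-r}p$. Indeed, $k$ is discarded whenever $A\subseteq S$ and the other $r$ responses in $A$ are positive.
- **(S3)** If the magnitudes are nonzero and distinct, then $c(w)$ depends only on their order.

By (S3) and induction, almost surely the magnitudes of $u^t$ are nonzero and distinct, and
$$m_k(u^t)=\pi_k|g_k|,\tag{E.4}$$
where $\pi\in[2^{-t},1]^d$ belongs to a deterministic list of at most $(d!)^t$ vectors. The induction continues because ties have probability zero for each vector in the list.

By (S2), the smallest magnitude in each seen set is multiplied by at most $1-\eta'2^{-r}p$ at every step. Therefore
$$\chi(u^t)\le\|g\|\exp(-\eta2^{-r-1}pt).\tag{E.5}$$
Since $\chi(u^t)$ is nonincreasing, (S1) also gives
$$m_k(u^t)>\chi(u^t)\quad\Longrightarrow\quad u_k^\infty=u_k^t.\tag{E.6}$$

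**Proof of Lemma 3.1.** Part (a) follows from (E.5).

Suppose that a set $A$ indexes the $|A|$ largest values of $|g_k|$ and contains no seen set. Then its coordinates never change. Indeed, as long as they are unchanged, they remain the largest. A seen set whose smallest member lay in $A$ would then be contained in $A$. So (S1) gives $c_k=0$ on $A$.

This applies to the single largest coordinate. Hence
$$\beta_k\ge\mathbf E(u_k^\infty)^2\ge\frac{\beta_k}{d}\,\mathbf E\max_lg_l^2\ge\frac{\beta_k}d,$$
which gives the bounds on $\gamma_k$. It follows that $|\omega_k|\le\sqrt{2d}\,|g_k|$ always, and that $|\omega_k|\ge\sqrt2|g_k|$ for unchanged coordinates.

By (S3), the moduli of the coordinates of $\omega$ depend only on those of $g$, and their signs are those of $g$. Thus $\mathbf E\,\omega\omega^\top=2I$ and $\mathbf E|\langle\omega,x\rangle|\omega=0$. Writing $\sigma(t)=(t+|t|)/2$ proves (b).

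For (c), the ranks of the $|g_k|$, their order statistics, and the signs of $g$ are independent. The set $A$ occupies the top $r+1$ ranks with probability $\binom d{r+1}^{-1}\ge2d^{-r-1}$. Its signs are the prescribed ones with probability $2^{-r-1}$. The $(r+1)$-th largest modulus is at least $1/2$ with probability at least $\mathbf P[|g_1|\ge1/2]^{r+1}\ge2^{-r-1}$. On the intersection of these events, $\xi_k\omega_k\ge1/\sqrt2$ on $A$. □

### E.3 The Initialization

**Lemma E.1.** *With probability at least $1-\varepsilon$, the following hold.*

- **(I1)** *$\|g_j\|\le M$ for all $j$.*
- **(I2)** *For all $j$ and $t\le T_1$, the magnitudes of $u_j^t$ exceed $\zeta$ and differ pairwise by more than $\zeta$.*
- **(I3)** *$\|\Omega^\top\sigma(\Omega x)-x\|\le\tau\|x\|$ for all $x$.*
- **(I4)** *For all $\|z\|=1$ and $0\le i\le P$, the average $C^{-1}\sum_j\psi_i(y(\omega_j,z))^2$ is within $\tau$ of its expectation.*

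*Proof.* (I1) fails with probability at most $2Cd\,e^{-M^2/(2d)}\le1/M$.

For a fixed $\pi$ in (E.4), each condition in (I2) fails with probability at most $2^{t+1}\zeta$, because the density of $|g_k|$ is below one. Take a union bound over kernels, times, conditions, and the list of possible $\pi$. The total is at most
$$2C(T_1+1)d^2(2\,d!)^{T_1}\zeta\le1/M.$$

Both (I3) and (I4) concern averages of functions of $\omega_j$. These are $\sigma(\langle\omega,x\rangle)\langle\omega,x'\rangle$ for unit $x,x'$, and $\psi_i(y(\omega,z))^2$ for unit $z$. Each is bounded by $\|\omega\|^2\le2d\|g\|^2$, so its sub-exponential norm is at most $M^2$. On (I1), the averages are $M^5$-Lipschitz in their parameters, and so are the expectations.

The parameters lie in a ball of radius $2$ and dimension at most $M^2$. There is a net of mesh $\tau/(4M^5)$ with at most $e^{M^3}$ points. By Lemma F.1, a deviation of $\tau/2$ at a given point has probability at most $2\exp(-c'C\tau^2/M^4)=2\exp(-c'M^4)$, for an absolute $c'>0$. The union bound over the nets and the $P+2$ families is at most $1/M$. Finally, $3/M\le\varepsilon$. □

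We work on this event from now on. Applying (I3) to $x$ and $-x$ gives $\|\Omega x\|^2\le(2+2\tau)\|x\|^2$. Thus $\|\Omega\|_{op}\le\sqrt2+\tau\le2$.

### E.4 Proof of Theorem 1

**A reference trajectory.** Define scales $\lambda_k^t$ and gains $b_k^t$ by
$$\lambda_k^0=\sigma_0,\qquad b_k^t=\gamma_k(\lambda_k^t)^2,\qquad\lambda_k^{t+1}=\lambda_k^t\big(1+\eta(1-b_k^t)\big).$$
The number $q=\sqrt{b_k^t}$ evolves by $q\mapsto q(1+\eta(1-q^2))$. Since $\eta\le1/4$, this map is increasing on $[0,1]$, and it fixes $1$. So the gains increase and stay in $(0,1]$.

We have $\lambda_k^t/\alpha_t=\prod_{s<t}(1-\eta'b_k^s)$ and $b_k^s\le\alpha_s^2/2$. By (D.2),
$$\alpha_t(1-\alpha_t^2/4)\le\lambda_k^t\le\alpha_t.$$
In particular, $\lambda_k^t\ge\alpha_t/2$ for $t\le T_2$.

Set
$$\bar W^t=\Omega\,\mathrm{diag}\big(\sqrt{b^t}\big),\qquad\Theta^t=W^t-\bar W^t,\qquad\Delta_i^t=\phi_i-b_{k_i}^tx_i.$$
The entries of $\bar W^t$ are $\lambda_k^tu_{jk}^\infty/\sqrt C$, so its rows are admissible. We omit $t$ when it is clear. Proposition 3.1 gives the exact update
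$$w_{jk}^{t+1}=w_{jk}\big[1+\eta(1-b_k)(1-c_k(w_j))\big]-\eta(J^*\Delta)_{jk}.\tag{E.7}$$

Decompose
$$\Delta_i=\Theta^\top h_i+Y_i,\qquad Y_i=\bar W^\top(h_i-\bar h_i)+\big(\bar W^\top\bar h_i-b_{k_i}x_i\big).$$
The last bracket equals $\sqrt{b_{k_i}}\,\mathrm{diag}(\sqrt b)\,(\Omega^\top\sigma(\Omega x_i)-x_i)$. By (C.1), (E.2), and (I3),
$$\|\Theta^\top h\|_*\le\|\Theta\|\|W\|,\qquad\|Y\|_*\le2\|\bar W\|_{op}\|\Theta\|+\tau\sqrt d\max_kb_k.\tag{E.8}$$

In the first two stages we follow the normalized kernels $\tilde u_{jk}^t=\sqrt C\,w_{jk}^t/\lambda_k^t$. By (E.7),
$$\tilde u_{jk}^{t+1}=\big(1-\eta_k^tc_k(w_j^t)\big)\tilde u_{jk}^t+e_{jk}^t,\qquad\eta_k^t=\frac{\eta(1-b_k^t)}{1+\eta(1-b_k^t)},$$
where $e_{jk}^t=-\eta\sqrt C(J^*\Delta)_{jk}/\lambda_k^{t+1}$. Here $0\le\eta_k^t\le\eta'$ and $\eta'-\eta_k^t\le\eta\alpha_t^2$. If $t\le T_2$ and $\|\tilde u_j^t\|\le2M$, then (E.3) and $a_k\le\sqrt M$ give
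$$|e_j^t|_a\le8\eta M^{3/2}\|\Delta^t\|_*\le\eta M^2\|\Delta^t\|_*.\tag{E.9}$$

**Stage 1: the kernels follow the selection process.** We show by induction that
$$|\tilde u_j^t-u_j^t|_a\le M^5\alpha_t^2\qquad\text{for all $j$ and }t\le T_1.$$
The difference is zero at $t=0$. Suppose the bound holds up to time $t$.

The vector $\sqrt C\,w_j^t/\alpha_t$ is then within $2M^5\alpha_t^2<\zeta/2$ of $u_j^t$ in the norm $|\cdot|_a$. By (I2), their magnitudes are nonzero and have the same order. So $c(w_j^t)=c(u_j^t)$ by (S3).

Also $\|\tilde u_j^t\|\le2M$ for all $j$. Hence $\|W\|\le2M\alpha_t$ and
$$\|\Delta\|_*\le\|W\|^2+\sqrt d\,\alpha_t^2\le5M^2\alpha_t^2.$$
Subtract the two recursions. By (E.9), their distance increases by at most $\eta M\alpha_t^2+5\eta M^4\alpha_t^2\le6\eta M^4\alpha_t^2$. Summing with (D.2) bounds the distance at time $t+1$ by $3M^4\alpha_{t+1}^2$, which closes the induction.

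By (D.1), (E.5), and (I1), we conclude that
$$|\tilde u_j^{T_1}-u_j^{T_1}|_a\le\tau,\qquad\chi(u_j^{T_1})\le M/C\le\tau.$$

**Stage 2: the selected coordinates are preserved.** We show by induction on $t\in[T_1,T_2]$ that
$$\sum_{s=T_1}^{t-1}|e_j^s|_a\le\tau\qquad\text{for all }j.$$
Assume this at time $t$. Fix $j$ and drop it from the notation.

The multipliers in the recursion lie in $[0,1]$. So for $T_1\le s\le t$,
$$m_k(\tilde u^s)\le m_k(u^{T_1})+2\tau,\qquad\chi(\tilde u^s)\le3\tau.$$

Suppose $m_k(u^{T_1})>8\tau$. Then $u_k^\infty=u_k^{T_1}$ by (E.6). We claim that $c_k(w^s)=0$ for all these $s$. If this holds before time $s$, then $a_k|\tilde u_k^s-u_k^\infty|\le2\tau$, and so $m_k(\tilde u^s)>6\tau$. All scales lie in $[\alpha_s/2,\alpha_s]$, so
$$\sqrt C\,m_k(w^s)>3\tau\alpha_s\ge\sqrt C\,\chi(w^s).$$
Now (S1) gives $c_k(w^s)=0$, proving the claim. In particular, $a_k|\tilde u_k^t-u_k^\infty|\le2\tau$.

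For every other coordinate, $m_k(\tilde u^t)\le10\tau$ and $m_k(u^\infty)\le8\tau$. In both cases, then, the distance is at most $18\tau$, that is, $|\tilde u^t-u^\infty|_a\le18\tau$. Consequently
$$\|\tilde u_j^t\|\le2M,\qquad\|W^t\|\le2M\alpha_t,\qquad\|\Theta^t\|\le M\tau\alpha_t.$$

Since $\|\bar W^t\|_{op}\le2\alpha_t$, (E.8) gives $\|\Delta^t\|_*\le4M^2\tau\alpha_t^2$. For $t<T_2$, (E.9) and (D.2) bound the accumulated error at time $t+1$ by $2M^4\tau\alpha_{t+1}^2$. This is at most $\tau$ because $\alpha_{T_2}\le2M^{-3}$. The induction is complete, and $\|\Theta^{T_2}\|\le\tau$.

**Stage 3: the gains reach one.** Suppose $\|\Theta\|\le1$, and put $\nu=\|\Theta\|+\tau\sqrt d$. Then $\|\bar W\|_{op}\le2$, $\|W\|_{op}\le3$, and $\|W\|\le3\sqrt d$. By (E.7),
$$\Theta^{t+1}=\Theta+\eta(V-J^*\Delta),\qquad V_{jk}=(1-b_k)\big[(1-c_k(w_j))w_{jk}-\bar w_{jk}\big].$$
Admissible kernels have $c_k=0$. So (E.1), (C.1), and (E.2) give $\|V\|\le2\|h-\bar h\|_*\le4\nu$.

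Let $X_i=\Theta^\top h_i$ and $Z_i=W^\top D_i\Theta x_i$. We have $\|Y\|_*\le4\nu$ by (E.8), and $\|Z\|_*\le3\nu$ by (C.1). Completing the square,
$$\langle\Theta,J^*\Delta\rangle=\mathbf E\sum_i\langle X_i+Z_i,X_i+Y_i\rangle\ge-\tfrac14\|Y-Z\|_*^2\ge-13\nu^2.$$
This constant does not depend on the dimension, which is why polynomial width suffices.

By (E.3) and (E.8), $\|J^*\Delta\|\le6\sqrt d\,(3\sqrt d+4)\nu\le42d\nu$. Using $\eta d^2\le1$,
$$\|\Theta^{t+1}\|^2\le\|\Theta\|^2+34\eta\nu^2+(46\eta d\nu)^2\le\|\Theta\|^2+L\eta\nu^2.$$
Thus $\|\Theta\|^2+d\tau^2$ grows by a factor of at most $1+2L\eta$ per step. For $0\le\eta(t-T_2)\le22\log M$, we obtain
$$\|\Theta^t\|\le\sqrt{d+1}\,\tau M^{22L}\le M^{-5}.$$
This also maintains the assumption $\|\Theta\|\le1$, and the range includes the window in Theorem 1.

It remains to follow $q=\sqrt{b_k^t}$. At time $T_2$ we have $q\ge M^{-4}$, since $\gamma_k\ge p/(2d)\ge1/M$. While $q\le1/2$, it is multiplied by at least $e^{\eta/2}$ per step. This lasts at most $8\eta^{-1}\log M+1$ steps. Afterwards, $1-q$ is multiplied by $1-\eta q(1+q)\le e^{-\eta/2}$ per step. Hence $1-q\le M^{-5}$ for $t\ge T$. Throughout the window,
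$$\|W^t-\Omega\|\le M^{-5}+2\sqrt d\,M^{-5}\le M^{-4}\le\varepsilon.\qquad\square$$

### E.5 The Reconstruction Error

For any $W$, let $l_i=\sigma(Wx_i)-h_i$ be the discarded activations. Put
$$K_W(z)=\sum_i\|l_i\|^2=\sum_j\psi_0(y(w_j,z))^2.$$
Each nonzero entry of $l_i$ equals the corresponding entry of $Wx_i$. Therefore
$$W^\top\sigma(Wx_i)-\phi_i=W^\top l_i,\qquad\langle W^\top l_i,x_i\rangle=\|l_i\|^2.\tag{E.10}$$

**Proof of Theorem 2.** Put $\vartheta=M^{-4}$, so that $\|W-\Omega\|\le\vartheta$ and $\sqrt\tau\le\vartheta$. By (I3),
$$\|W\|_{op}\le\sqrt2+2\vartheta,\qquad\|W^\top\sigma(Wx)-x\|\le5\vartheta\|x\|.$$
This proves (3).

By homogeneity, we may assume $\|z\|=1$. Lemma 3.1(b) gives $\mathbf E\|\sigma(y)\|^2=1$, so $K\le1$ and $\mathbf E\psi_i^2\le1$. By (I4) and the Lipschitz property of $\psi_0$, we have $|\sqrt{K_W}-\sqrt K|\le2\vartheta$. Now (E.10) yields
$$\sqrt\ell\le\|W\|_{op}\sqrt{K_W}+5\vartheta\le\sqrt{2K}+11\vartheta,$$
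$$\sqrt\ell\ge\langle z-\phi,z\rangle\ge K_W-5\vartheta\ge K-9\vartheta.$$
This proves (4).

If $\psi_i(y)>0$, then $y_i$ is positive and $r$ other responses exceed it, so it is discarded. Hence, by (I4),
$$\|l_i\|\ge\Big(\sum_j\psi_i(y(w_j,z))^2\Big)^{1/2}\ge(\mathbf E\psi_i^2)^{1/2}-3M\vartheta.$$
With (E.10), this gives $\langle x_i-\phi_i,x_i\rangle\ge\mathbf E\psi_i^2-11M\vartheta$. Finally, $\psi_i(y)=y_i$ whenever $0<(1+\varepsilon)y_i\le y_i^*$. This proves (5). □

**Proof of Theorem 3.** An admissible kernel has at most $r$ nonzero responses to a consistent image. So $K(z)=0$ for such images, by Lemma 3.1(a).

If $z$ contains an unseen set, Lemma 3.1(c) and $a_k\ge1$ give $r+1$ responses of size at least $1/\sqrt2$, with probability at least $2\kappa$. One of them is discarded. So $K(z)\ge\kappa$.

Since $\varepsilon\|z\|\le\varepsilon\sqrt{P/\beta_*}\le\sqrt\Gamma/4$ and $\kappa/\|z\|\ge\sqrt\Gamma$, both bounds follow from (4).

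The function $\sqrt K$ is $\sqrt2$-Lipschitz, because $\psi_0$ is $1$-Lipschitz and $\mathbf E\,\omega\omega^\top=2I$. Let $\|z'-z\|\le\sqrt\Gamma/100$, so that $\|z'\|\le1.01\sqrt{P/\beta_*}$. In the consistent case, (4) gives $\sqrt{\ell(z')}\le0.28\sqrt\Gamma$. In the inconsistent case, $K(z')\ge0.97\kappa$, and (4) gives $\sqrt{\ell(z')}\ge0.7\sqrt\Gamma$. □

**Proof of Theorem 4.** We use a linear statistic of the residual to which all kernels contribute with the same sign, so that additional kernels cannot cancel it.

Fix a normal tuple and a kernel. Its responses are $y_i=\mu_is_i$, where $\mu_i\ge0$ and the $s_i$ are independent uniform signs. Order the patches by decreasing $\mu_i$, breaking ties by position, and write $\mu_{(1)}\ge\dots\ge\mu_{(P)}$.

A patch with $\mu_i>0$ is kept exactly when $s_i=1$ and fewer than $r$ earlier signs are positive. Thus its indicator $\delta_i$ is nonincreasing in every other sign. For $i'\ne i$,
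$$\mathbf E_\xi[\delta_iy_iy_{i'}]=\mu_i\mu_{i'}\mathbf E_\xi[\delta_is_{i'}]\le0.$$
If $\mu_{(r+1)}>0$, the patch of rank $r+1$ is kept exactly when its sign is positive and the first $r$ signs are not all positive. So the term with ranks $(r+1,1)$ equals $-2^{-r-1}\mu_{(1)}\mu_{(r+1)}$. This is also true if $\mu_{(r+1)}=0$.

Distinct patches are orthogonal. Summing over pairs and kernels therefore gives
$$2^{-r-1}\sum_j\mu_{j,(r+1)}^2\le-\mathbf E_\xi\sum_{i\ne i'}\langle\phi_i-x_i,x_{i'}\rangle\le\sqrt P\,\|z\|\sqrt{\mathbf E_\xi\,\ell(z;W)}.$$
Every seen set $A$ lies in a normal tuple with $\mathbf E_\xi\ell\le R/p$. For that tuple, $\min_{k\in A}m_k(w_j)\le\mu_{j,(r+1)}$. Hence
$$\sum_j\min_{k\in A}m_k(w_j)^2\le2^{r+1}P\sqrt R/p.\tag{E.11}$$
In particular, all kernels are admissible when $R=0$.

Now let $z$ be consistent. The squared activation discarded by a kernel is at most $\sum_{i>r}\mu_{(i)}^2$. Each term is the smallest squared magnitude in a different seen set, formed by the top $r$ features and the feature of rank $i$. Summing (E.11) over the $\binom P{r+1}$ subsets of the image gives $K_W(z)\le B$. This applies to normal images too.

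Each patch $x=\pm a_kv_k$ occurs in a normal image with error at most $2R/p\le B\le1$. Let $i$ be its position there. Then
$$\|\sigma(Wx)\|^2=\langle\phi_i,x\rangle+\|l_i\|^2\le\|x\|^2+\|x\|+1\le3\|x\|^2.$$
Adding the two signs gives $\|Wv_k\|^2\le6$, so $\|W\|_{op}^2\le6d$. Applying (E.10) to that normal image,
$$\|W^\top\sigma(Wx)-x\|\le(1+\sqrt{6d})\sqrt B.$$
Applying (E.10) to $z$,
$$\sqrt{\ell(z;W)}\le\sqrt P\,(1+\sqrt{6d})\sqrt B+\sqrt{6dB}\le6\sqrt{PdB}.\qquad\square$$

**Proof of Corollary 3.1.** The empirical law has $\beta_*\ge p\ge1/N$, and a set of population probability zero is unseen. Theorems 1 and 3 give the first two claims.

After successful training, a normal image is flagged only if it contains a set of $r+1$ features that occurs in no sample. A set of population probability $q$ occurs in the fresh image and in no sample with probability $q(1-q)^N\le1/(N+1)$. Sum over the sets. □

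**Proof of Corollary 3.2.** We may assume $P>100$. Let $F=\sum_l\sigma(\xi_l\omega_l)$, where $l$ ranges over the $P-1$ remaining features and $\xi_l$ is the sign of the corresponding patch.

By admissibility, at most one term is nonzero. So $F\le\|\omega\|$, and $\mathbf EF^2=P-1$ by Lemma 3.1(b). When $F>0$, one remaining patch has response at least $F$. The discarded activation is therefore at least
$$\min\{F,\sigma(\langle\omega,x_a\rangle)\}\ge F\,\sigma\big(\langle\omega/\|\omega\|,x_a\rangle\big).$$
It follows that $\mathbf E_{x_a}K\ge(P-1)/(2d)\ge U^2$, where $U^2=P/(4d)$.

By Lemma F.2, $\mathrm{Var}\sqrt K\le2/(d-1)\le16U^2/P$. Hence $\mathbf E\sqrt K\ge0.9U$. Chebyshev's inequality gives $K\ge U^2/4=P/(16d)$ with probability at least $1-100/P$. Apply (4) with $\|z\|^2\le P/\beta_*$. □

**Proof of Proposition 4.1.** By (S1), the coordinate with the largest $|g_k|$ in each class never changes. By admissibility, the others vanish in the limit. Let $G$ be the maximum of $n$ independent standard Gaussian moduli. Then
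$$\omega_k=\sqrt{2n/\mathbf EG^2}\;g_k\,\mathbf 1\{k\text{ leads its class}\}.$$

Let $G$ and $G'$ now be the maxima in the foreign class and in the class of the image. They are independent. With probability $m/(2n)$, independently of $G'$ and of the foreign class, the leader of the image's class is one of the $m$ specified features and has a positive response. These features satisfy $a_l\ge a_k$. So the expectation in (5) is at least
$$\|x_i\|^2\,\frac m{2n}\,\frac{\mathbf E[G^2\mathbf 1\{G'\ge(1+\varepsilon)G\}]}{\mathbf EG^2}.$$

Define $\theta_n=\mathbf E[G^2\mathbf 1\{G'\ge G\}]/\mathbf EG^2$. Given $G$, the probability that $G\le G'<(1+\varepsilon)G$ is at most $n\varepsilon G\sqrt{2/\pi}\,e^{-G^2/2}\le n\varepsilon/2$. The last ratio above is therefore at least $\theta_n-n\varepsilon/2$. Dividing (5) by $\|x_i\|^2\ge1$ gives the stated bound.

Lemma F.2 gives $\mathrm{Var}\,G\le1$, so $\mathbf E\min\{G,G'\}\ge\mathbf EG-1/\sqrt2$. Thus
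$$\frac12\ge\theta_n=\frac{\mathbf E\min\{G,G'\}^2}{2\,\mathbf EG^2}\ge\frac{(\mathbf EG-1/\sqrt2)^2}{2((\mathbf EG)^2+1)}.$$
Since $n\ge P\ge2$, we have $\mathbf EG\ge2/\sqrt\pi$. On this range the lower bound increases with $\mathbf EG$ and exceeds $1/30$. It tends to $1/2$ as $n\to\infty$. □

## F TECHNICAL LEMMAS

**Lemma F.1** (Vershynin, 2018, Sections 2.8 and 4.2). *There is an absolute $c_0>0$ such that, if $X_1,\dots,X_C$ are i.i.d. with sub-exponential norm at most $s$, then for $0<t\le s$,*
$$\mathbf P\Big[\Big|\frac1C\sum_jX_j-\mathbf EX_1\Big|\ge t\Big]\le2e^{-c_0Ct^2/s^2}.$$
*Every subset of a ball of radius $\rho$ in $\mathbb R^m$ has a $t$-net of size at most $(1+2\rho/t)^m$.*

**Lemma F.2** (Poincaré inequalities; Bakry et al., 2014, Chapter 4). *Let $f$ be $\Lambda$-Lipschitz. Its variance is at most $\Lambda^2$ under the standard Gaussian law, and at most $\Lambda^2/(d-1)$ under the uniform law on the unit sphere of $\mathbb R^d$.*
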